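# Breakdown Limits for Trimmed ML Estimation of Elliptical Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gallegos and Ritter proved that the means of the maximum trimmed likelihood estimator, MTLE, are robust on well-separated data, and they suggested replacing its normal components with others. We determine how much can be gained from elliptical components with a decreasing radial function. The data are large samples from $g\ge2$ normal clusters in $\mathbb R^d$ with a common covariance matrix and minimum Mahalanobis distance $\Delta\ge1$. The number $g$, the mixing rates, and the trimming rate $0<\alpha<1/2$ are fixed.

For the homoscedastic MTLE, no radial function yields an asymptotic breakdown point of the means above $(\ln\Delta+O(1))/\sqrt{\pi d}$. We construct radial functions that attain this bound asymptotically, constant included, as $\Delta\to\infty$ with $\ln\Delta=o(\sqrt d)$. Positive log-concave functions cannot do so. Under HDBT constraints with a fixed constant $c$, and if all mixing rates exceed $2\alpha$, the best radial function reaches the full breakdown point $\alpha$ at $\ln\Delta=\frac{\alpha d}{2(1-\alpha)}\ln\frac1c+O(\sqrt d)$. For $c=1$, this threshold has the exact order $\sqrt d$.

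*AMS subject classification.* Primary 62F35; Secondary 62H12, 62H30.

*Keywords and phrases.* Elliptical mixture, trimming, MTLE, HDBT constraints, breakdown point, separation.

## 1 Introduction

*1.1. Background, earlier work, and outline.* A few remote observations can capture a component of a fitted mixture. Hennig (2004) showed that, with a fixed number of components, $t$-distributions do not prevent this. Trimming can, but García-Escudero and Gordaliza (1999) observed that its success depends on the cluster structure of the data. Gallegos and Ritter (2005, 2009a) made this precise with the *restricted* breakdown point.

Our starting point is their paper on mixtures (Gallegos and Ritter, 2009b), cited below as GR. By GR, Theorem 4.4, the means of the normal MTLE resist as many outliers as there are discarded points if the clusters are large enough and have a separation property. For large normal samples, that property asks for a distance $\Delta$ between the clusters that is at least exponential in the dimension $d$, see Remark 5.4. GR, Remark 4.6(b), sketch an extension to elliptical components with a log-concave radial function, and their final discussion suggests that other population models could sharpen the method. We ask how far the choice of the radial function can take it.

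Later sufficient conditions for robustness concern TCLUST (Ruwet et al., 2013), improper ML estimation (Coretto and Hennig, 2017), and trimmed Bregman clustering (Brécheteau et al., 2021). Trimmed and elliptical clustering have recently been adapted to high dimensions (Trapote Reglero et al., 2026; Feng and Zhuang, 2026). We know of no earlier bound in terms of $\Delta$ and $d$ that covers all radial functions, and of no earlier optimal choice.

Our data are samples from normal clusters with a common covariance matrix. The sample size tends to infinity first, and the fitted scale matrices are full. Section 2 provides a criterion for breakdown. Theorem 3.2 then bounds the breakdown point of the means of the homoscedastic MTLE by

$$\frac{1+2\ln g+\frac12\ln(1+\Delta^2/4)}{\sqrt{\pi d}}$$

for every decreasing radial function that meets the mild conditions of Section 1.3. Theorem 4.3 supplies a matching construction. For fixed $g$, mixing rates, and trimming rate, the best attainable breakdown point is therefore

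$$\beta^*\sim\frac{\ln\Delta}{\sqrt{\pi d}}\qquad\text{as }\Delta\to\infty,\ \ln\Delta=o(\sqrt d).$$

The log-concave class of GR misses this constant, see Proposition 3.3.

Section 5 allows unequal scale matrices. It determines, up to $O(\sqrt d)$, the value of $\ln\Delta$ at which the best radial function reaches the full breakdown point, provided that all mixing rates exceed twice the trimming rate. In the homoscedastic case, the sufficient separation drops from exponential in $d$ to exponential in $\sqrt d$, and this order cannot be improved.

Several of our ideas have precedents. Comparing fits with $g$ and $g-1$ components underlies the breakdown results cited above. Rocke (1996) showed for a single population that the loss function should be adapted to the thin shell in which high-dimensional data lie. Loss functions with a jump appear in the min-max bias theory of scale, see Martin and Zamar (1989). Our optimal function has both features.

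*1.2. General notation.* Throughout, $d\ge4$, $g\ge2$, $0<\alpha<1/2$, and $\bar\alpha=1-\alpha$. We write $y_+=\max(y,0)$, $\|x\|_V^2=x^{\mathrm T}V^{-1}x$, and

$$\operatorname{lv}(s)=\tfrac d2\ln(s/d).$$

Up to a constant, this is the logarithm of the volume of a ball with squared radius $s$. If $\theta=\frac12\ln\det V$, we call $S=e^{-2\theta/d}V$ the *shape* of $V$. Then $\det S=1$ and $\operatorname{lv}(\|x\|_V^2)=\operatorname{lv}(\|x\|_S^2)-\theta$.

The distribution functions of $\chi^2_d$ and of $\operatorname{lv}(\chi^2_{d-k})$ are $F$ and $G_k$. Lemma A.1 collects their properties. The $\bar\alpha$-quantile of $\mathrm N_{0,1}$ is $z_\alpha>0$.

*1.3. The elliptical MTLE.* A *radial function* is a nonincreasing, upper semicontinuous function $\varphi:[0,\infty)\to[0,\infty)$ that is positive and continuous at $0$ and satisfies $\varphi(s)=O(s^{-(d+\nu)/2})$ for some $\nu>0$. Normal, Student, and power exponential models are included, and so are uniform distributions on ellipsoids. Normalizing constants play no role. Put

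$$f_{m,V}(x)=(\det V)^{-1/2}\varphi(\|x-m\|_V^2).$$

A *solution* for a data set $M$ consists of an $r$-element subset $R\subseteq M$, mixing rates $u_j$, means $m_j$, and positive-definite matrices $V_j$, $1\le j\le g$. The matrices obey the Hathaway-Dennis-Beale-Thompson (HDBT) constraints $V_j\succeq cV_i$ for all $i,j$, where $0<c\le1$. The case $c=1$ is homoscedastic. The MTLE maximizes

$$L=\sum_{x\in R}\ln\sum_{j}u_jf_{m_j,V_j}(x),$$

and $L^*(M)$ denotes the maximum.

*1.4. Data and breakdown points.* The clean data set $D=D_n$ consists of the first $n$ terms of an i.i.d. sequence from

$$P=\sum_{\ell=1}^gp_\ell\,\mathrm N_{\mu_\ell,I_d},\qquad p_\ell\ge p_0>0,\qquad\Delta=\min_{i\ne\ell}\|\mu_i-\mu_\ell\|\ge1.$$

By affine equivariance, this covers any common covariance matrix. We write an observation as $\mu_\ell+Z$ with $Z\sim\mathrm N_{0,I_d}$, and we retain $r=\lceil\bar\alpha n\rceil$ points.

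As in GR, Section 3.1, the means *break down* under $b$ replacements if they are unbounded over the data sets in general position that arise from $D$ by replacing at most $b$ points. The smallest such $b/n$ is $\beta_{\rm mean}(D_n)$. Its lower and upper limits as $n\to\infty$ are $\underline\beta(\varphi)$ and $\overline\beta(\varphi)$. All our bounds hold almost surely and for every selection among tied maximizers.

Sets defined by Boolean combinations of a bounded number of quadratic inequalities form a Vapnik-Chervonenkis class. Hence the empirical measure $P_n$ of $D_n$ satisfies

$$\sup_A|P_n(A)-P(A)|\to0\quad\text{a.s.}\tag{1.1}$$

over each such class (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6).

In all proofs, $n$ is sufficiently large. The symbol $o(1)$ in a proof refers to $n\to\infty$ and is uniform over modifications and solutions. The letter $C$ denotes varying positive constants that depend only on $g,p_0,\alpha,c$.

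## 2 Scale Matrices and Remote Clusters

The first lemma takes the place of GR, Lemma 2.12.

**2.1 LEMMA.** *Let $0<\eta<\nu/(d+\nu)$, $a>0$, and $\Lambda\in\mathbb R$. Assume that $g$ ellipsoids, each with a semi-axis shorter than $a$, never cover more than $\eta r$ points of $M$. Then the matrices $V_j$ of all solutions with $L\ge r\Lambda$ lie in a compact set of positive-definite matrices that depends only on $\varphi,d,c,\eta,a,\Lambda$.*

PROOF. Let $\lambda$ be the smallest eigenvalue among all $V_j$. By the constraints, each $V_j$ has an eigenvalue $\le\lambda/c$. At least $(1-\eta)r$ retained points therefore satisfy $\|x-m_j\|^2_{V_j}>ca^2/(2\lambda)$ for all $j$. Thus

$$\Lambda\le-\tfrac d2\ln\lambda+\eta\ln\varphi(0)+(1-\eta)\ln\varphi\Big(\frac{ca^2}{2\lambda}\Big)\le\text{const}+\tfrac12\big((1-\eta)(d+\nu)-d\big)\ln\lambda .$$

The last coefficient is positive, so $\lambda$ is bounded away from zero. Moreover, $\Lambda\le\ln\varphi(0)-\frac12\min_j\ln\det V_j$. This bounds one matrix from above, and the constraints bound the others. ∎

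**2.2 REMARKS.** (a) If $M$ is in general position, the hypothesis holds with $\eta r=gd$ and a small $a$. Projecting $m_j$ onto the convex hull of $R$ in the norm $\|\cdot\|_{V_j}$ does not decrease $L$. By upper semicontinuity, the MTLE thus exists once $r>gd(d+\nu)/\nu$.

(b) An ellipsoid with a semi-axis shorter than $a$ lies in a slab of $P$-measure at most $a$. By (1.1), the hypothesis holds for $D$ and its subsets with any $\eta>0$ and with $a$ independent of $n$. It holds with $\eta=1/2$ after at most $r/3$ replacements. This suffices if $\varphi$ decays faster than every power.

**2.3 LEMMA.** *(a) Let $1\le b\le n-r$ and $D'=D_{n-b}$. Assume that there are a set $R'\subseteq D'$ of size $r-b$, means $m_1,\dots,m_{g-1}$, and matrices $V_1,\dots,V_g$ obeying the constraints such that*

$$\sum_{x\in R'}\ln\max_{j<g}f_{m_j,V_j}(x)+b\ln\frac{\varphi(0)}{\sqrt{\det V_g}}-r\ln g>L^*(D').\tag{2.1}$$

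*Then the means break down under $b$ replacements.*

*(b) They always break down under $n-r+1$ replacements.*

PROOF. (a) By Fubini's theorem, every ball about the origin contains a $b$-point set $E$ such that $M_y=D'\cup(y+E)$ is in general position for almost all $y$. Use $m_g=y$, equal mixing rates, and $R=R'\cup(y+E)$. If the ball is small, (2.1) and continuity of $\varphi$ at $0$ give $L^*(M_y)\ge L_0>L^*(D')$ with $L_0$ independent of $y$. Hence every optimal solution for $M_y$ retains a replacement.

A sufficiently thin ellipsoid contains at most $d$ points of $D'$ and at most $d$ points of $y+E$. By Lemma 2.1 with $\eta r=2gd$, the optimal matrices stay in a compact set independent of $y$. In particular, the fitted densities are uniformly bounded. If the means stayed bounded as $y\to\infty$, the density at the retained replacement would tend to zero. This contradicts $L^*(M_y)\ge L_0$.

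(b) Define $M_y$ in the same way with $b=n-r+1$. Now every solution retains a replacement. Means at $0$ and $y$ and a large multiple of $I_d$ provide a finite lower bound $L_0$. The rest is as before. ∎

## 3 Upper Bounds on the Breakdown Point

*3.1. Two geometric estimates.* Among sets of given volume, a centered ball has the largest standard normal measure. Applying this to each cluster, we find

$$P(A)\le F(q)\quad\text{whenever}\quad\operatorname{vol}A\le\operatorname{vol}\{\|x\|^2\le q\}.\tag{3.1}$$

This limits the quality of every fit.

The second estimate shows that a component can be freed cheaply. Number the clusters so that $\mu_g-\mu_{g-1}=\Delta e$ with a unit vector $e$, and put

$$\xi=\sqrt{1+\Delta^2/4},\qquad V_0=I_d+(\xi^2-1)ee^{\mathrm T}.$$

Then $\sqrt{\det V_0}=\xi$. Let $\widetilde m_j=\mu_j$ for $j<g-1$, let $\widetilde m_{g-1}=(\mu_{g-1}+\mu_g)/2$, and let $s_0(x)=\min_{j<g}\|x-\widetilde m_j\|_{V_0}^2$. The Cauchy-Schwarz inequality $(z\pm\Delta/2)^2\le\xi^2(z^2+1)$ gives

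$$s_0(\mu_\ell+Z)\le\|Z\|^2+1\quad\text{for all }\ell.\tag{3.2}$$

The next proof compares ordered Mahalanobis distances term by term. This is why the radial function drops out.

**3.2 THEOREM.** *(Upper bound for all radial functions.) Let $c=1$. Every radial function satisfies*

$$\overline\beta(\varphi)\le\frac{1+2\ln g+\frac12\ln(1+\Delta^2/4)}{\sqrt{\pi d}}.$$

PROOF. Let $a>\ln(g^2\xi)$, $\varepsilon>(1+a)/\sqrt{\pi d}$, and $b=\lceil\varepsilon n\rceil$. We show that $b$ replacements cause breakdown. By Lemma 2.3(b), we may assume $b\le n-r$.

Take an optimal solution for $D'=D_{n-b}$, with common matrix $V$ and $\det V=\sigma^{2d}$. Put

$$s(x)=\min_j\|x-m_j\|_V^2,\qquad\tau^d=g\sigma^de^{-a},\qquad s'(x)=s_0(x)/\tau^2 .$$

The set $\{s\le q\}$ is a union of $g$ ellipsoids. From (3.1) and (3.2), we obtain for all $q\ge0$

$$P[s\le q]\le F(g^{2/d}\sigma^2q)=F(e^{2a/d}\tau^2q),\qquad P[s'\le q]\ge F(\tau^2q-1).\tag{3.3}$$

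By Lemma A.1(a),(d), these two bounds differ by at most $(a+1)/\sqrt{\pi d}$.

Let $N(q)$ and $N'(q)$ count the points of $D'$ with $s\le q$ and $s'\le q$, respectively. By (1.1), $N(q)\le N'(q)+b$ for all $q$. The increasingly ordered values on $D'$ therefore satisfy $s'_{(i-b)}\le s_{(i)}$ for $i>b$. Since $\varphi$ is nonincreasing,

$$b\ln\varphi(0)+\sum_{i\le r-b}\ln\varphi(s'_{(i)})\ge\sum_{i\le r}\ln\varphi(s_{(i)}).\tag{3.4}$$

A mixture density does not exceed its largest component density. Hence $L^*(D')$ is at most the right side of (3.4) minus $r\ln\sigma^d$.

Now use the means $\widetilde m_j$, the matrices $V_j=\tau^2V_0$, and the $r-b$ points with smallest $s'$. The left side of (2.1) then equals the left side of (3.4) minus $r\ln(g\xi\tau^d)$. Since $g\xi\tau^d=g^2\xi e^{-a}\sigma^d<\sigma^d$, Lemma 2.3(a) applies. ∎

For example, with $g=2$, $\Delta=10$, and $d=1000$, the breakdown point is below $0.072$ for every radial function and every $\alpha<1/2$.

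For the log-concave functions considered by GR, the constant is smaller. Define

$$\gamma_\alpha=\sup_{z<z_\alpha}\frac1{z_\alpha-z}\int_z^{z_\alpha}e^{-y^2/2}\,\mathrm dy .$$

Since $z_\alpha>0$, we have $\gamma_\alpha<1$.

**3.3 PROPOSITION.** *Let $c=1$ and $\gamma>\gamma_\alpha$. Assume that $\Delta$ is large enough and that $\ln\Delta/\sqrt d$ is small enough, depending on $g,\alpha,\gamma$. Then $\overline\beta(\varphi)\le\gamma\ln\Delta/\sqrt{\pi d}$ for every strictly positive, log-concave radial function.*

PROOF. Put $\kappa=1/\sqrt{\pi d}$ and repeat the preceding proof with $a=1+\ln(g^2\xi)$ and $\varepsilon=\gamma\kappa\ln\Delta$. Only (3.4) needs a new argument.

Use $t=\operatorname{lv}(\tau^2q)$ as the variable and put $n'=n-b$. By (3.3), Lemma A.1(d), and (1.1),

$$N\le n'(G_0(t+a)+\kappa),\qquad N'\ge n'(G_0(t)-2\kappa).$$

The function $\rho(t)=\ln\varphi(0)-\ln\varphi(q)$ is convex and nondecreasing and vanishes at $-\infty$. Inequality (3.4) says

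$$\int\big[(r-N)_+-(r-b-N')_+\big]\rho'(t)\,\mathrm dt\ge0 .$$

As $\rho'$ is nonnegative and nondecreasing, it suffices that the bracket has a nonnegative integral over each half-line $[t_0,\infty)$.

Define $t_1$ by $G_0(t_1)=(r-b)/n'+2\kappa$. For $t\ge t_1$, the bracket is nonnegative. For $t<t_1$, it is at least $b-n'(G_0(t+a)-G_0(t)+3\kappa)$. The mean of $G_0(t+a)-G_0(t)$ over an interval $[t_0,t_1]$ equals

$$\int_0^a\frac{G_0(t_1+v)-G_0(t_0+v)}{t_1-t_0}\,\mathrm dv .$$

Fix $\gamma'\in(\gamma_\alpha,\gamma)$. Under our assumptions, $d$ is large and $(t_1+v)/\sqrt{d/2}$ is uniformly close to $z_\alpha$. By Lemma A.1(c), the mean is at most $\gamma'a\kappa$ for all $t_0<t_1$. Finally, $\gamma'a+3<\gamma\ln\Delta$ for large $\Delta$. ∎

**3.4 REMARK.** Apart from a spherical, decreasing density of $Z$, the proof of Theorem 3.2 uses only bounds on the densities of $\operatorname{lv}(\|Z\|^2)$ and $\|Z\|^2$. Suppose that the clusters are Student with $h$ degrees of freedom, so that $\|Z\|^2=h\chi^2_d/\chi_h^2$ with independent variables. Conditioning on $\chi^2_d$ and using $\mathrm E(1/\chi_d^2)=1/(d-2)$ bounds both densities by $C_h/d$. For such data and $c=1$, every radial function has $\overline\beta(\varphi)\le C_h(1+\ln(g^2\xi))/d$.

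## 4 An Optimal Radial Function

*4.1. The construction.* In this section, $c=1$, $k=g-1$, and $d\ge2k+2$. Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$, in Euclidean coordinates such that $\mu_\ell''=0$ for all $\ell$. Under $P$, the variable

$$T(x)=\operatorname{lv}(\|x''\|^2)$$

is independent of $x'$ and has the distribution function $G=G_k$.

Let $s^*$ be the $\bar\alpha$-quantile of $\chi^2_{d-k}$ and let $t^*=\operatorname{lv}(s^*)$. Given $\varepsilon>0$, put

$$K=\bar\alpha\sqrt{\pi d},\qquad W=\varepsilon^{1/3}\sqrt d,\qquad\omega(t)=\frac1W\int_{-W}^0\mathbf 1[t\le v]\,\mathrm dv .$$

Thus $\omega$ falls linearly from $1$ to $0$ on $[-W,0]$. Define $\varphi_\varepsilon$ by

$$\ln\varphi_\varepsilon(s)=K\,\omega(\operatorname{lv}(s))-\tfrac12d^{3/2}(s/s^*-1)_+ .$$

This function is continuous and positive. It has two plateaus, joined by a drop near the median of $\chi^2_d$, and a normal tail that begins near the trimming quantile. It does not depend on the cluster centers. Since $y-1\ge\ln y$,

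$$\ln\varphi_\varepsilon(s)\le K\omega(\operatorname{lv}(s))-\sqrt d\,(\operatorname{lv}(s)-t^*)_+ .\tag{4.1}$$

An outlier gains at most $K$ over a point on the outer plateau. The height $K$ is chosen so that, when the fitted ellipsoids shrink, the loss from points crossing the drop offsets the gain in the determinant.

The next lemma says that missing a cluster costs $\ln\Delta$ on the scale of logarithmic volumes. The cost is incurred point by point, outside a small exceptional set. This will allow us to handle arbitrary deletions.

**4.2 LEMMA.** *Let $\Delta^2\ge32k$, let $0\le\lambda\le\ln\Delta$, and let $S$ be positive definite with $\det S=1$. Let $m_j$, $j\in J$, be at most $g$ points, and assume that some $\ell$ satisfies $\|m_j'-\mu'_\ell\|\ge\Delta/2$ for all $j\in J$. Then there is a function $Y$ of $x'$, constant on a ball and on its complement, such that $0\le Y\le2\lambda/p_0$, $\int Y\,\mathrm dP=\lambda$, and*

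$$P\Big[\min_{j\in J}\operatorname{lv}(\|x-m_j\|_S^2)\le t<T+Y\Big]\le\frac C{\sqrt d}\qquad\text{for }|t|\le d/4 .$$

PROOF. Let $\Sigma$ be the upper left $k\times k$ block of $S$, and let $\sigma^2$ be the larger of $1$ and its largest eigenvalue. The event $B=\{\|x'-\mu_\ell'\|\le\Delta/4\}$ has $P(B)\ge p_0/2$ by Markov's inequality. With $y=\min(\lambda,\ln\sigma)$, put

$$Y=y+(\lambda-y)\mathbf 1_B/P(B).$$

This function has the required range and mean.

We claim that, for all $j\in J$ and $z\in\mathbb R^k$,

$$e^{Y(z)}\le C\sigma\exp\big(\|z-m_j'\|_\Sigma^2/16\big).\tag{4.2}$$

If $y=\lambda$, or off $B$, we have $e^Y\le\sigma$. Otherwise,

$$e^Y\le\sigma(\Delta/\sigma)^{2/p_0}\le C\sigma\exp\big(\Delta^2/(256\sigma^2)\big),$$

and $\|z-m_j'\|^2_\Sigma\ge\Delta^2/(16\sigma^2)$ on $B$. This proves (4.2).

Let $q=de^{2t/d}\in[d/2,2d]$ and $E_j=\{\|x-m_j\|^2_S\le q\}$. Under the uniform distribution on $E_j$, the density of $x'$ is

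$$w_j(z)=\frac{\Gamma(\frac d2+1)\big(1-\|z-m_j'\|^2_\Sigma/q\big)_+^{(d-k)/2}}{\Gamma(\frac{d-k}2+1)(\pi q)^{k/2}\sqrt{\det\Sigma}}\le\frac{C}{\sqrt{\det\Sigma}}\exp\big(-\|z-m_j'\|_\Sigma^2/8\big).$$

Together with (4.2), this gives $e^Yw_j\le C\sigma\,\mathrm N_{m_j',8\Sigma}$, where the normal distribution stands for its density.

The density of $P$ is $(2\pi)^{-d/2}\psi(x')e^{-\|x''\|^2/2}$ with $\psi(z)=\sum_ip_ie^{-\|z-\mu_i'\|^2/2}$. The inequality $T+Y>t$ means $\|x''\|^2>\widetilde q:=qe^{-2Y/d}$. By Lemma A.1(d),

$$(2\pi)^{-d/2}e^{-\widetilde q/2}\operatorname{vol}E_j=e^Y\frac{(\widetilde q/2)^{d/2}e^{-\widetilde q/2}}{\Gamma(d/2+1)}\le\frac{e^Y}{\sqrt{\pi d}} .$$

Consequently,

$$P(E_j\cap\{T+Y>t\})\le\frac1{\sqrt{\pi d}}\int\psi\,e^Yw_j\,\mathrm dz\le\frac{C\sigma}{\sqrt d}\det(I_k+8\Sigma)^{-1/2}\le\frac C{\sqrt d}.$$

Summation over $j\in J$ completes the proof. ∎

**4.3 THEOREM.** *(Attainment of the bound.) Let $c=1$. There are constants $C_0,\varepsilon_0>0$, depending only on $g,p_0,\alpha$, with the following property. If $d^{-1/2}\le\varepsilon\le\varepsilon_0$ and*

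$$\ln\Delta\ge\lambda:=\varepsilon\sqrt{\pi d}\,\big(1+C_0\varepsilon^{2/3}\big)+C_0,$$

*then $\underline\beta(\varphi_\varepsilon)\ge\varepsilon$. Moreover, for large $n$ and after at most $\varepsilon n$ replacements, the means of every optimal solution can be numbered so that $\|m_\ell'-\mu_\ell'\|<\Delta/2$ for all $\ell$.*

PROOF. We choose $C_0$ and then $\varepsilon_0$ at the end. No other constant depends on them. Note that $d\ge\varepsilon_0^{-2}$ is large.

Let $M$ arise from $D$ by at most $\varepsilon n$ replacements, and let the measure $Q$ put mass $1/n$ on each unreplaced point. Then $Q\le P_n$, and $P_n-Q$ has mass at most $\varepsilon$.

Put $T_0(x)=\operatorname{lv}(\min_\ell\|x-\mu_\ell\|^2)\ge T(x)$. At $x=\mu_\ell+Z$, the minimum is at most $\|Z''\|^2+\|Z'\|^2$. Conditioning on $Z'$ and using Lemma A.1(d) gives

$$P[T\le t<T_0]\le k/\sqrt{\pi(d-k)}\le C_1/\sqrt d\qquad\text{for all }t.\tag{4.3}$$

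We take $C_1$ at least as large as the constant in Lemma 4.2.

By Lemma A.1(b),(c), we have $t^*\sim z_\alpha\sqrt{d/2}$ and $G'\ge1/(C\sqrt d)$ on $[0,2t^*]$. Hence there is a constant $A$ such that, for small $\varepsilon_0$, the number $h=A\varepsilon\sqrt d$ satisfies

$$h<t^*,\qquad|G(t^*\pm h)-\bar\alpha|\ge(C_1+3)\varepsilon .\tag{4.4}$$

($\alpha$) *A lower bound on the likelihood.* By (4.3), (4.4), and (1.1),

$$Q[T_0\le h]<r/n<Q[T_0\le t^*+h].$$

Use the means $\mu_\ell$, equal mixing rates, and $V=e^{2h/d}I_d$, and retain the $r$ unreplaced points with smallest $T_0$. None of them lies in the tail of $\varphi_\varepsilon$, and they include all unreplaced points with $\omega(T_0-h)>0$. Therefore,

$$L^*(M)\ge-r(h+\ln g)+nK\int\omega(T_0-h)\,\mathrm dQ .$$

The integral representation of $\omega$ and (4.3) allow us to replace $T_0$ with $T$. Since $K\le C\sqrt d$, we obtain

$$L^*(M)/n\ge-\bar\alpha h+K\int\omega(T-h)\,\mathrm dQ-C.\tag{4.5}$$

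($\beta$) *Reduction to Lemma 4.2.* Take an optimal solution with matrix $V$, shape $S$, and $\theta=\frac12\ln\det V$. From $-r(h+\ln g)\le L^*(M)\le r(K-\theta)$, we infer $\theta\le C\sqrt d$.

By Lemma 2.1 and Remark 2.2(b), $S$ stays in a compact set that does not depend on the replacements. So there is a radius, also independent of them, such that every mean of larger norm satisfies $\operatorname{lv}(\|x-m_j\|_S^2)>d$ for all $x\in D$. Let $J$ index the means within this radius.

It suffices to show that, for each $\ell$, some $j\in J$ has $\|m_j'-\mu_\ell'\|<\Delta/2$. Indeed, these $g$ balls are disjoint, so that $J$ then contains all indices.

Assume the contrary and put $T_1(x)=\min_{j\le g}\operatorname{lv}(\|x-m_j\|_S^2)$. Lemma 4.2 and (1.1) provide a function $Y$ such that

$$Q[T_1\le t<T+Y]\le C_1/\sqrt d+o(1),\qquad|t|\le d/4.\tag{4.6}$$

($\gamma$) *An upper bound on the likelihood.* By (4.6), (4.4), and $Y\ge0$, the number of points of $M$ with $T_1\le t^*-h$ is at most

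$$n\big(\varepsilon+G(t^*-h)+C_1\varepsilon+o(1)\big)\le r-\varepsilon n .$$

Thus at least $n/\sqrt d$ retained points have $T_1>t^*-h$, and (4.1) yields

$$L^*(M)/n\le-\frac rn\theta-(-h-\theta)_++K\varepsilon+K\int\omega(T_1-\theta)\,\mathrm dQ .$$

For fixed $T_1$, the right side is nondecreasing in $\theta$ on $(-\infty,-h]$. We may therefore replace $\theta$ with $\bar\theta=\max(\theta,-h)$. Averaging (4.6) over $t\in[\bar\theta-W,\bar\theta]$ gives

$$L^*(M)/n\le-\bar\alpha\bar\theta+K\varepsilon+K\int\omega(T+Y-\bar\theta)\,\mathrm dQ+C.\tag{4.7}$$

($\delta$) *Comparison.* Put $\zeta=\bar\theta-h-Y$ and $H=2h+2\lambda/p_0$. Then $\zeta\ge-H$ and $H\le C\lambda$. By (4.5) and (4.7),

$$\bar\alpha(\bar\theta-h)\le C+K\varepsilon+K\int\big[\omega(T-h-\zeta)-\omega(T-h)\big]\mathrm dQ .\tag{4.8}$$

The integrand is at least $-H/W$. Passing from $Q$ to $P_n$ and then to $P$, we see that the integral is at most

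$$\varepsilon H/W+\int\big[\widetilde G(h+\zeta)-\widetilde G(h)\big]\mathrm dP+o(1),\qquad\widetilde G(y)=\frac1W\int_{-W}^0G(y+v)\,\mathrm dv .$$

Here we used (1.1) and the independence of $T$ and $Y$.

By Lemma A.1(a),(b), we have $K\widetilde G'\le\bar\alpha$ everywhere and $K\widetilde G'\ge\bar\alpha-C\varepsilon^{2/3}$ on $[-W,W]$. Suppose that $H\le W$. Using the first bound for $\zeta\ge0$ and the second for $\zeta<0$, we find

$$K\big[\widetilde G(h+\zeta)-\widetilde G(h)\big]\le\bar\alpha\zeta+C\varepsilon^{2/3}H .$$

Moreover, $K\varepsilon/W\le C\varepsilon^{2/3}$ and $\int\zeta\,\mathrm dP=\bar\theta-h-\lambda$. The term $\bar\alpha(\bar\theta-h)$ thus cancels from (4.8). Division by $\bar\alpha$ leaves

$$(1-C_2\varepsilon^{2/3})\lambda\le\varepsilon\sqrt{\pi d}+C_2\tag{4.9}$$

with a constant $C_2$.

Now choose $C_0\ge3C_2$ with $e^{2C_0}\ge32k$. Then choose $\varepsilon_0$ so small that, besides the earlier requirements, $C_2\varepsilon_0^{2/3}\le1/2$ and $H\le W$. The latter is possible because $H\le C(1+C_0)\varepsilon\sqrt d$. Since $(1-y)(1+3y)\ge1$ for $0\le y\le1/2$, the left side of (4.9) is at least $\varepsilon\sqrt{\pi d}+\frac32C_2$. This contradiction proves the theorem. ∎

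Let $\beta^*$ be the supremum of all $\varepsilon\ge0$ such that some radial function has $\underline\beta(\varphi)\ge\varepsilon$ almost surely.

**4.4 COROLLARY.** *For $c=1$ and all $d\ge4$, $\Delta\ge1$,*

$$\ln\Delta-C-C\frac{(\ln\Delta)^{5/3}}{d^{1/3}}\le\sqrt{\pi d}\;\beta^*\le\ln\Delta+C .$$

*In particular, $\sqrt{\pi d}\,\beta^*=\ln\Delta+O(1)$ for $\ln\Delta\le d^{1/5}$, and $\beta^*\sim\ln\Delta/\sqrt{\pi d}$ as $\Delta\to\infty$ with $\ln\Delta=o(\sqrt d)$.*

PROOF. The upper bound follows from Theorem 3.2. Put $y=(\ln\Delta-C_0)/\sqrt{\pi d}$. Unless $0<y\le\varepsilon_0$, the lower bound is trivial for large $C$. Otherwise, let $\varepsilon=y(1-C_0y^{2/3})$. Either $\varepsilon<d^{-1/2}$ or Theorem 4.3 applies. In both cases $\beta^*\ge\varepsilon-d^{-1/2}$, which gives the claim. ∎

## 5 HDBT Constraints and the Full Breakdown Point

We now fix any $c\le1$. A component placed on the outliers may shrink its matrix by the factor $c$, which raises its log-density by $\frac d2\ln\frac1c$. We show that no radial function can avoid this effect, and that a suitable one loses only $O(\sqrt d)$ more.

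For a given solution, let $\theta_j=\frac12\ln\det V_j$, let $S_j$ be the shape of $V_j$, and let $\sigma_j^2\ge1$ be the largest eigenvalue of $S_j$. Given a number $B\ge0$ that does not depend on $n$, put

$$T_j(x)=\operatorname{lv}(\|x-m_j\|^2_{S_j}),\qquad\overline T=\max\big(\min_jT_j,\,-B\big).$$

**5.1 LEMMA.** *If $0\le y\le B$ and $y\le\ln\sigma_j$ for all $j$, then $\int(y-\overline T)_+\,\mathrm dP_n\le C\sqrt d+o(1)$.*

PROOF. Project the ellipsoid $\{\|x-m_j\|_{S_j}^2\le q\}$ along its longest axis. The image has the volume of a $(d-1)$-dimensional ball with squared radius $q\sigma_j^{-2/(d-1)}$. By (3.1) in dimension $d-1$, the variable $T_j$ is stochastically larger under $P$ than $\operatorname{lv}(\chi^2_{d-1})+\ln\sigma_j$. Lemma A.1(c) gives $\int(y-T_j)_+\,\mathrm dP\le C\sqrt d$.

The integral in the claim equals $\int_{-B}^yP_n[\min_jT_j\le t]\,\mathrm dt$. Apply (1.1) and sum over $j$. ∎

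The power exponential function

$$\varphi^\circ(s)=\exp\big(-\sqrt d\,(s/d)^{\sqrt d/2}\big)$$

is strictly decreasing and log-concave. It thus belongs to the class in GR, Remark 4.6(b).

**5.2 THEOREM.** *(Critical separation under HDBT constraints.) Let $0<\varepsilon\le\alpha$ and $\lambda_c=\frac{\varepsilon d}{2\bar\alpha}\ln\frac1c$. There are constants $C_0,d_0$, depending only on $g,p_0,\alpha,c$, such that the following holds for $d\ge d_0$.*

*(a) If $\ln\Delta\le\lambda_c-C_0\sqrt d$, then $\overline\beta(\varphi)\le\varepsilon$ for every radial function.*

*(b) Let $2\alpha<p_0$, $\ln\Delta\ge\lambda_c+C_0\sqrt d$, and $\varphi=\varphi^\circ$. For large $n$ and after at most $\varepsilon n$ replacements, the means of every optimal solution can be numbered so that $\|m_\ell-\mu_\ell\|<\Delta/2$ for all $\ell$. In particular, $\underline\beta(\varphi^\circ)\ge\varepsilon$.*

PROOF. (a) Let $b=\lceil\varepsilon n\rceil$ and $D'=D_{n-b}$. We may again assume $b\le n-r$. The function $\operatorname{lv}(s)+\ln\varphi(s)$ attains its maximum $\Psi$ at some $s_1>0$. Hence $\ln f_{m_j,V_j}\le\Psi-T_j$ for every solution.

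We first show

$$L^*(D')\le r(\Psi+C\sqrt d).\tag{5.1}$$

We may assume $L^*(D')\ge r\Psi$. By Lemma 2.1 and Remark 2.2(b), the optimal log-density is then at most $\Psi+B$ for some $B\ge0$ independent of $n$. It is thus at most $\Psi-\overline T$. Lemma 5.1, applied to $D'$ with $y=0$, gives (5.1).

By Chebyshev's inequality, there is $q=d+C\sqrt d$ with $F(q-1)>\bar\alpha$. By (3.2) and $(r-b)/(n-b)\le r/n$, at least $r-b$ points of $D'$ satisfy $s_0\le q$. Let $R'$ consist of $r-b$ of them. Use the means $\widetilde m_j$, the matrices $V_j=(q/s_1)V_0$ for $j<g$, and $V_g=cV_1$. The left side of (2.1) is then at least

$$r\big(\Psi-\operatorname{lv}(q)-\ln(g\xi)\big)+\frac{bd}2\ln\frac1c\ge r\big(\Psi+\lambda_c-\ln\Delta-C\sqrt d\big).$$

For large $C_0$, this exceeds the bound (5.1), and Lemma 2.3(a) applies.

(b) Let $M$ be the modified data set. Since $\alpha<1/4$, it contains at most $n-r\le r/3$ replacements.

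($\alpha$) *We have $L^*(M)\ge-Cr\sqrt d$.* Use the means $\mu_\ell$, equal mixing rates, $V_j=I_d$, and any $r$ unreplaced points. The point $\mu_\ell+Z$ contributes at least $-\ln g-\sqrt d\,(\|Z\|^2/d)^p$, where $p=\sqrt d/2$. Moreover,

$$\mathrm E(\chi_d^2/d)^p=(2/d)^p\,\frac{\Gamma(d/2+p)}{\Gamma(d/2)}\le(1+2p/d)^p\le\sqrt e .$$

The claim follows from the law of large numbers, applied to the sum over all of $D$.

Take an optimal solution and put $\lambda=\lambda_c+C_0\sqrt d$. By ($\alpha$), Lemma 2.1, and Remark 2.2(b), we have $|\theta_j|\le B$ for some $B\ge\lambda$ independent of $n$ and $M$. Let $R'$ consist of the retained unreplaced points.

($\beta$) *The average of $\overline T$ over $R'$ is at most $\lambda_c+C\sqrt d$.* Put $a=r/|R'|\in[1,2]$ and $\theta=\max_j\theta_j$. Since $e^y\ge2y_+$,

$$-\ln f_{m_j,V_j}=\theta_j+\sqrt d\,e^{(T_j-\theta_j)/\sqrt d}\ge a\max(T_j,\theta_j)-(a-1)\theta_j\ge a\overline T-(a-1)\theta .$$

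We use this on $R'$. At the retained replacements, we use $-\ln f_{m_j,V_j}\ge\theta_j\ge\theta-\frac d2\ln\frac1c$. Their number is $(a-1)|R'|\le\varepsilon n$, so $\theta$ cancels in the sum:

$$-L^*(M)\ge a\sum_{x\in R'}\overline T(x)-\frac{\varepsilon nd}2\ln\frac1c .$$

Divide by $r$ and use ($\alpha$).

($\gamma$) *We have $\sigma_i\le\Delta e^{-\sqrt d}/c$ for all $i$.* Suppose that $\ln\sigma_j\ge\lambda-\sqrt d$ for all $j$. By Lemma 5.1, the average in ($\beta$) is then at least $\lambda-C\sqrt d$. This is impossible for large $C_0$. Hence $\sigma_j\le\Delta e^{-\sqrt d}$ for some $j$. The constraints imply $S_j\succeq c^2S_i$, and the claim follows.

($\delta$) *Each $\mu_\ell$ has a mean at distance less than $\Delta/2$.* Assume that $\mu_\ell$ has none. The ball of radius $\Delta/4$ about $\mu_\ell$ has $P$-measure at least $p_0(1-16d/\Delta^2)$. At most $2\alpha n$ points of $D$ are replaced or discarded. For large $d$, the ball therefore contains at least $(p_0-2\alpha)n/2$ points of $R'$. By ($\gamma$), each of them satisfies

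$$\overline T\ge d\ln\frac{ce^{\sqrt d}}{4\sqrt d}\ge\frac{d^{3/2}}2 .$$

By Lemma 5.1 with $y=0$, the average in ($\beta$) is at least $(p_0-2\alpha)d^{3/2}/4-C\sqrt d$. Since $\lambda_c\le Cd$, this is a contradiction for large $d$.

The $g$ open balls of radius $\Delta/2$ about the $\mu_\ell$ are disjoint, so ($\delta$) proves (b). ∎

**5.3 COROLLARY.** *Let $2\alpha<p_0$ and $d\ge d_0$. The MTLE with the radial function $\varphi^\circ$ has $\beta_{\rm mean}(D_n)=(n-r+1)/n$ for all large $n$ if*

$$\ln\Delta\ge\frac{\alpha d}{2(1-\alpha)}\ln\frac1c+C\sqrt d .$$

*Conversely, every radial function has $\overline\beta(\varphi)<\alpha$ if*

$$\ln\Delta<\frac{\alpha d}{2(1-\alpha)}\ln\frac1c-C\sqrt d\quad(c<1),\qquad\text{or}\qquad\ln\Delta<\alpha\sqrt{\pi d}-C\quad(c=1).$$

PROOF. The first claim combines Theorem 5.2(b) for $\varepsilon=\alpha$ with Lemma 2.3(b). The second follows from Theorem 5.2(a) with $\varepsilon$ slightly below $\alpha$, and from Theorem 3.2. ∎

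**5.4 REMARK.** GR, Theorem 4.4(c), derive the value $(n-r+1)/n$ for normal components from their separation inequality (4.2). Apply that inequality to the natural partition of a large sample, taking as its two subsets the first $2r-n$ and the first $r$ observations. Asymptotically, its left side is at most $1+\Delta^2/4$ and its right side is at least $g^2c^{-2d}\big(\frac{1-\alpha}{1-2\alpha}\big)^d$. It therefore requires

$$\ln\Delta\ge d\ln\frac1c+\frac d2\ln\frac{1-\alpha}{1-2\alpha}.$$

With $\varphi^\circ$, the first term shrinks by the factor $\alpha/(2(1-\alpha))$ and the second becomes $O(\sqrt d)$. By Corollary 5.3, no radial function improves this factor or, for $c=1$, the order $\sqrt d$.

*5.5. Summary and discussion.* For large samples from normal clusters, a change of the radial function greatly weakens the separation under which the MTLE is known to be robust. It cannot remove the dependence on the dimension. The limitation belongs to the likelihood criterion: for small contamination rates, Bakshi and Kothari (2020) cluster normal mixtures by other means under a dimension-free separation.

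Our results concern global maximizers, with the sample size tending to infinity before the dimension. The bound in Theorem 3.2 is explicit, but we have not evaluated the constants in Sections 4 and 5. The function $\varphi_\varepsilon$ is tuned to $d$, $g$, $\alpha$, and $\varepsilon$, and we make no claim about its efficiency or about computation. Asymmetric components and constraints with $c\to1$ as $d\to\infty$ are not covered.

## A Appendix

**A.1 LEMMA.** *Let $0\le k\le d/2$. In (b) and (c), $k$ is fixed and $C$ depends only on $k$.*

*(a) The density of $\operatorname{lv}(\chi^2_h)$ is at most $\sqrt{h/\pi}/d$. In particular, $G_k'\le1/\sqrt{\pi d}$.*

*(b) For $|t|\le d$, we have $G_k'(t)\ge(\pi d)^{-1/2}\exp(-C(1+t^2)/d)$.*

*(c) As $d\to\infty$, the density of $\operatorname{lv}(\chi^2_{d-k})/\sqrt{d/2}$ converges uniformly to the standard normal density. Moreover, $\mathrm E|\operatorname{lv}(\chi^2_{d-k})|\le C\sqrt d$.*

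*(d) For $x\ge0$, we have $x^{d/2}e^{-x}/\Gamma(d/2+1)\le1/\sqrt{\pi d}$. For $h\ge3$, the density of $\chi^2_h$ is at most $1/\sqrt{\pi h}$.*

PROOF. With $a=h/2$ and $y=2t/d+\ln(d/h)$, the density of $\operatorname{lv}(\chi^2_h)$ at $t$ is

$$\frac2d\,\frac{a^ae^{-a}}{\Gamma(a)}\exp\big(-a(e^y-1-y)\big).$$

By Stirling's formula, $a^ae^{-a}/\Gamma(a)$ lies between $e^{-1/(12a)}\sqrt{a/(2\pi)}$ and $\sqrt{a/(2\pi)}$. This gives (a). It also gives (b), because $e^y-1-y\le Cy^2$ for $|y|\le3$.

The formula shows locally uniform convergence in (c), and unimodality makes the convergence uniform. The moment bound holds because $\ln\chi^2_h$ has mean $\ln h+O(1/h)$ and variance $O(1/h)$.

Finally, Stirling's formula gives $x^ae^{-x}/\Gamma(a+1)\le1/\sqrt{2\pi a}$ for all $a>0$. For (d), take $a=d/2$ and $a=h/2-1$, and note that $4(h-2)\ge h$. ∎
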